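# A SHORT PROOF OF POINTWISE OPTIMALITY OF BAYES FACTOR WAVELET ESTIMATORS UNDER LIGHT-TAILED ERRORS, WITH A CORRECTION FOR HEAVY TAILS

Claude

*Autonomous unpublished manuscript*

*Abstract:* We revisit the results of Bochkina and Sapatinas (2009) on estimation at an interior point, over Besov balls $B^r_{p,q}(A)$ with $r>1/p$ and under $l^u$-risks ($1\le u<\infty$). Suppose that the wavelet has more than $r$ vanishing moments, that the errors are power-exponential with shape $\gamma>1$, and that the non-zero part of the prior has a bounded symmetric unimodal density with tails no lighter than those of the errors. Under their conditions on the hyperparameters, one short argument then gives both the non-adaptive and the adaptive rates of the Bayes factor estimator. It rests on two elementary bounds for a convolution and computes no threshold. Together with the classical two-point inequality, it also gives the minimax rates in Gaussian regression. We show by example that their two non-adaptive statements for heavier-tailed errors are false as printed, and prove them under stronger conditions on the prior odds and the error moments.

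*Key words and phrases:* Adaptive estimation, Bayes factor, Besov spaces, nonparametric regression, pointwise risk, wavelets.

## 1. Introduction

A wavelet thresholding estimator decides, one coefficient at a time, whether to keep an observation or to replace it by zero (Donoho and Johnstone (1994)). The Bayes factor estimator of Vidakovic (1998) makes this decision by a test. Each coefficient has a prior with an atom at zero, and the observation is kept when the posterior odds are against the atom.

The global risk of this estimator was studied by Abramovich, Amato and Angelini (2004) and by Pensky and Sapatinas (2007). For the risk at a point, the benchmark rates over Besov balls were found by Cai (2003) in the white noise model. Abramovich, Angelini and De Canditiis (2007) and Bochkina and Sapatinas (2006) treated the Bayes factor estimator under pointwise quadratic loss. The most general results that we know are those of Bochkina and Sapatinas (2009), hereafter BS. Their Theorems 1 and 2 give the minimax rates in regression under all $l^u$-risks. Their Theorems 3 and 4 concern non-adaptive Bayes factor estimators, and their Theorems 5 and 6 concern adaptive ones.

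Here we derive the upper bounds in Theorems 1, 2, 5 and 6 of BS, and in the light-tailed case of their Theorem 3, from a single theorem. Let $\varphi$ be a power-exponential error density of shape $\gamma>1$, and let $g$ be its convolution with a prior density $\tau h(\tau\,\cdot)$, where $h$ is bounded, symmetric, unimodal and at least a constant multiple of $\varphi$. We use only the inequalities

$$g(x)\le C\min(1,\tau),\qquad\quad \frac{g(x)}{\varphi(x)}\ge c\,\tau\, e^{c|x|^\gamma}\quad(|x|\ge1,\ \tau\text{ bounded}).$$

By the first, a kept observation lies far in the tail of the noise. By the second, a discarded observation is small. The proof does not invert or expand the Bayes factor, and so needs neither its monotonicity nor derivatives of $h$. It does not distinguish between types of prior. It also avoids the comparison of discrete and continuous coiflet coefficients, for which BS refer to Lemma 4 of Bochkina and Sapatinas (2006). These comparisons are with the hypotheses and tools described in the text of BS; we have not seen their online supplement.

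The two remaining statements of BS, namely case 2a) of their Theorem 3 and their Theorem 4, cannot be proved as printed. Proposition 1 gives counterexamples and Theorem 4 gives a corrected version. We do not revisit their results on *a-priori* Besov membership.

Several ingredients are borrowed. Splitting the resolution levels into low and high ones is common to the pointwise papers above. Bounding the error of a rule by its threshold plus the noise is the bounded shrinkage idea of Johnstone and Silverman (2005). Crude bounds on the marginal density are familiar from work on spike-and-slab posteriors, such as Hoffmann, Rousseau and Schmidt-Hieber (2015). The lower bounds follow Lepski (1990), Brown and Low (1996) and Cai (2003), in a Cauchy–Schwarz form close to that of Duchi and Ruan (2018). For heavy tails we use the classical bound on the probability of a misleading likelihood ratio (see Royall (2000)).

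Section 2 states the minimax rates, Section 3 describes the model and the estimator, and Section 4 states the optimality results. All proofs are in the Appendix.

## 2. Minimax Rates of Convergence Under Pointwise Risks

Suppose that we observe

$$Y_i=f(i/n)+Z_i,\qquad i=1,\ldots,n. \tag{2.1}$$

In this section the $Z_i$ are independent $N(0,\sigma^2)$ variables with $\sigma>0$ known. Throughout the paper we fix $t_0\in(0,1)$, $1\le u<\infty$, $A>0$, $1\le p,q\le\infty$ and $r>1/p$, and write

$$\alpha=r-\frac1p,\qquad R_n^u(\tilde f)=\sup_{f\in B^r_{p,q}(A)}\mathbb E|\tilde f(t_0)-f(t_0)|^u .$$

Here $B^r_{p,q}(A)$ is the ball of radius $A$ in the usual Besov norm on $[0,1]$; an equivalent norm changes only constants. The letters $c$ and $C$ denote positive constants that do not depend on $n$, on $f$ in the ball, or on the indices of a wavelet coefficient.

The upper bounds use only two standard properties of $f\in B^r_{p,q}(A)$. For all $x,y\in[0,1]$ and all intervals $I\subset[0,1]$,

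$$|f(x)-f(y)|\le C|x-y|^{\alpha/(2\alpha+1)},\qquad \inf_{\deg P\le\alpha}\ \sup_I|f-P|\le C|I|^\alpha, \tag{2.2}$$

where $P$ ranges over polynomials. Both come from the embedding $B^r_{p,q}\subset B^\alpha_{\infty,\infty}$ (Triebel (1983)). The first holds because $\alpha/(2\alpha+1)<\min(\alpha,1)$. The second is Whitney's theorem, which bounds the error of best approximation of degree less than $l$ by a constant times the $l$th modulus of smoothness (DeVore and Lorentz (1993)).

**Theorem 1.** [non-adaptive] *In model* (2.1) *with Gaussian errors,* $\inf_{\tilde f}R^u_n(\tilde f)\asymp n^{-u\alpha/(2\alpha+1)}$.

**Theorem 2.** [adaptive] *Consider model* (2.1) *with Gaussian errors.*

(a) *For each integer $s\ge2$ there is an estimator $\hat f$, not depending on $(r,p,q,A)$, such that $R_n^u(\hat f)=O\big((\log n/n)^{u\alpha/(2\alpha+1)}\big)$ whenever $1/p<r<s$.*

(b) *If the risk of $\tilde f$ at $f=0$ is $O(n^{-\rho})$ for some $\rho>u\alpha/(2\alpha+1)$, then $R_n^u(\tilde f)\ge c(\log n/n)^{u\alpha/(2\alpha+1)}$ for all large $n$.*

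**Remark 1.** These are Theorems 1 and 2 of BS, with the meaning of an adaptive rate spelled out as in Cai (2003). Part (b) applies to every estimator that attains the rate in (a), or a better one, on some ball with a larger value of $\alpha$.

## 3. The Bayes Factor Regression Estimator

### 3.1. Wavelet regression model

Now let $n=2^J$, fix a primary level $L$, and allow non-Gaussian errors. The discrete wavelet transform (DWT) of (2.1) is

$$\mathcal U_k=\mu_k+\epsilon_k,\qquad \mathcal W_{jk}=w_{jk}+\varepsilon_{jk},\quad L\le j<J,\quad 0\le k<2^j,$$

where $(\mu_k,w_{jk})$ is the DWT of the vector $(f(i/n))_i$. As in BS, risks are computed in the model where $\varepsilon_{jk}$ has density $\varphi_j$. Our upper bounds do not need these errors to be independent. The errors are *power-exponential with shape* $\gamma>0$ if

$$\varphi_j(x)=C_\gamma\sigma_j^{-1}\exp(-|x/\sigma_j|^\gamma),\qquad 0<\underline\sigma\le\sigma_j\le\bar\sigma<\infty. \tag{3.1}$$

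BS denote the shape by $\beta$.

### 3.2. Bayesian model and Bayes factor estimator

Under the prior, $w_{jk}$ is zero with probability $1-\pi_j$ and otherwise has density $\tau_jh(\tau_j\,\cdot)$. The prior odds $\beta_j=(1-\pi_j)/\pi_j>0$ and the scales $\tau_j>0$ may depend on $n$. In the notation of BS, $\tau_j=\nu_j/\sqrt n$. The marginal density of $\mathcal W_{jk}$ given $w_{jk}\ne0$, and the Bayes factor, are

$$g_j(x)=\int\varphi_j(x-y)\,\tau_jh(\tau_jy)\,dy,\qquad \zeta_j(x)=\frac{g_j(x)}{\varphi_j(x)} .$$

Put $\hat w_{jk}=\mathcal W_{jk}\,\mathbb I\{\zeta_j(\mathcal W_{jk})>\beta_j\}$. The Bayes factor estimator is

$$\hat f_{BF}=n^{-1/2}\Big(\sum_k\mathcal U_k\phi_{Lk}+\sum_{j=L}^{J-1}\sum_k\hat w_{jk}\psi_{jk}\Big). \tag{3.2}$$

### 3.3. Assumptions

**(S1)** The orthonormal scaling function $\phi$ and wavelet $\psi$ are continuous and compactly supported, $\int\phi=1$, and $\psi$ has $s>r$ vanishing moments. They are adapted to $[0,1]$ by the boundary coiflet construction of Johnstone and Silverman (2004), as in BS, or by periodization.

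**(S2)** The densities $\varphi_j$ and $h$ are even and non-increasing on $[0,\infty)$, with a finite value at the mode. The moments $\mathbb E|\epsilon_k|^u$ are bounded.

**(S3)** $\varphi_j\le Ch$ for all $j$.

We use only the following features of the constructions in (S1). The basis functions of level $j$ are bounded by $C2^{j/2}$, and at most $C$ of them are non-zero at any point. Outside a distance $C2^{-j}$ from the endpoints they are the ordinary translates and dilates of $\phi$ and $\psi$. The DWT treats the samples, of which a bounded number at each end may be modified, as coordinates in the basis $\{\phi_{Ji}\}$. It returns the coordinates of the same function in the basis $\{\phi_{Lk},\psi_{jk}\}$.

**Remark 2.** BS mention only the variance of $\epsilon_k$. For $u>2$ a $u$th moment is needed, since $\mathcal U_k$ enters (3.2) unchanged, and it is implicit in their model. Indeed, if the $Z_i$ are i.i.d. and centred and $\mathbb E|\varepsilon_{J-1,k}|^u<\infty$, then $\mathbb E|Z_1|^u<\infty$, and the Marcinkiewicz–Zygmund inequality bounds $\mathbb E|\epsilon_k|^u$.

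## 4. Pointwise Optimality of Bayes Factor Regression Estimators

Define $j_1$ by $2^{j_1}=n^{1/(2\alpha+1)}$. Conditions on the hyperparameters are understood to hold for all large $n$, uniformly in $j$. The next theorem covers the non-adaptive case ($T=1$) and the adaptive case ($T=\sqrt{\log n}$) together.

**Theorem 3.** *Assume* (S1)–(S3) *and* (3.1) *with $\gamma>1$. Let $1\le T=T_n\le\sqrt{\log n}$, and define $j_*$ by $2^{j_*}=(n/T^2)^{1/(2\alpha+1)}$. Suppose that, for some constants $K,\kappa>0$,*

1. *$\tau_j\le K$ and $\beta_j/\tau_j\le\exp(KT^\gamma)$ for $L\le j\le j_*$;*
2. *$\beta_j/\min(1,\tau_j)\ge c\,n^{\kappa}\,2^{(j-j_1)u/2}$ for $j_*<j<J$.*

*Then $R_n^u(\hat f_{BF})=O\big((T^2/n)^{u\alpha/(2\alpha+1)}\big)$.*

### 4.1. The non-adaptive case

The hyperparameters of BS are

$$\sqrt n\,\tau_j=C_12^{jm_i},\qquad \beta_j=C_22^{ja_i}n^{b_i}, \tag{4.1}$$

with $i=1$ for $j\le j_1$ and $i=2$ for $j>j_1$. Consider the conditions

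$$m_1\le\alpha+\frac12,\qquad b_1+\frac12+\frac{(a_1-m_1)_+}{2\alpha+1}\le0, \tag{4.2}$$

$$b_2+\frac{a_2}{2\alpha+1}-\frac{2\alpha}{2\alpha+1}\Big(\frac u2-a_2\Big)_+>0. \tag{4.3}$$

**Corollary 1.** *Assume* (S1)–(S3)*,* (3.1) *with $\gamma>1$, and* (4.1)–(4.3)*. Then $R_n^u(\hat f_{BF})=O(n^{-u\alpha/(2\alpha+1)})$.*

**Remark 3.** This contains case 2b) of Theorem 3 of BS. Four of their hypotheses are not needed: the bound on $h''$, the monotonicity of $\zeta_j$, the restriction on $m_2$, and strict inequality in (4.2) when $a_1=m_1$.

### 4.2. The adaptive case

**Corollary 2.** *Assume* (S1)–(S3) *and* (3.1) *with $\gamma>0$. Suppose that $b+1/2\ge(u/2-a)_+$ and that, for some $B,C_1,C_2>0$ and all $L\le j<J$,*

$$\tau_j\le C,\qquad C_1n^{b+1/2}2^{aj}\le\frac{\beta_j}{\tau_j}\le C_2\exp\{B(\log n)^{\gamma/2}\}. \tag{4.4}$$

*Then $R_n^u(\hat f_{BF})=O\big((\log n/n)^{u\alpha/(2\alpha+1)}\big)$ for every ball with $1/p<r<s$.*

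**Remark 4.** The case $\gamma=2$ is Theorem 5 of BS. The corollary also contains their Theorem 6, which further requires that $\tau_j\to0$ and that $h$ be Gaussian or heavy-tailed. Both of their theorems assume that $\zeta_j$ is monotone. The proof shows that (4.4) can hold only if $\gamma\ge2$.

### 4.3. Heavy-tailed errors

BS claim the rate $n^{-u\alpha/(2\alpha+1)}$ in two further cases: (3.1) with $\gamma\le1$ (their Theorem 3, case 2a)), and densities for which $\varphi_j^{(k)}/\varphi_j$ is bounded for $k\le4$ (their Theorem 4). They assume (S1)–(S3), (4.1), (4.2), that $h''$ is bounded, and that $\zeta_j$ increases on $(0,\infty)$ for $j\le j_1$. In place of (4.3) they require only

$$m_2\ge\alpha+\frac12,\qquad b_2+\frac{(a_2)_+}{2\alpha+1}>0. \tag{4.5}$$

This is not enough.

**Proposition 1.** *Assume* (S1)*. Let all coefficient errors be independent with density $\varphi(x)=e^{-|x|}/2$, or all with density $\varphi(x)=1/(\pi\cosh x)$. Let $h$ be Student's $t$ density with $\eta>0$ degrees of freedom. Take $r=1/2$, $p=q=\infty$, $m_1=m_2=1$, $a_1=a_2=0$, $b_1=-1/2$ and $b_2>0$. The first choice of $\varphi$ satisfies the hypotheses of Theorem 3, case 2a), of BS, the second satisfies those of their Theorem 4, and the rate claimed is $n^{-u/4}$. However, if $u>2\eta+4b_2$, then for almost every $t_0$,*

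$$\limsup_{n\to\infty}\,n^{u/4}R_n^u(\hat f_{BF})=\infty .$$

For every $u\ge1$, small values of $\eta$ and $b_2$ therefore give a counterexample. The rate is restored by larger prior odds at the high levels.

**Theorem 4.** *Assume* (S1) *and* (S2)*. Suppose that, for some $v>u$ and $K>0$, and for all $j$, $x$ and $w$,*

$$\int|y|^v\varphi_j(y)\,dy\le K,\qquad \varphi_j(x-w)\le e^{K(1+|w|)}\varphi_j(x). \tag{4.6}$$

*Let $\zeta_j$ be non-decreasing on $(0,\infty)$ for $j\le j_1$. Assume* (4.1)*,* (4.2)*, and* (4.3) *with $u$ replaced by $\bar u=uv/(v-u)$. Then $R_n^u(\hat f_{BF})=O(n^{-u\alpha/(2\alpha+1)})$.*

**Remark 5.** The second inequality in (4.6) holds if $\varphi_j'/\varphi_j$ is uniformly bounded. It also holds for (3.1) with $\gamma\le1$, because $|x|^\gamma\le|x-w|^\gamma+|w|^\gamma$. In the latter case $v$ is arbitrary and $\bar u\to u$ as $v\to\infty$, so (4.3) itself suffices. Thus Theorem 3 of BS is true for every shape if its condition 2b) is imposed in both cases.

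## Appendix: Proofs

Write $\|X\|_u=(\mathbb E|X|^u)^{1/u}$.

### A.1. Two lemmas

In the first lemma we drop the indices $j,k$, and $\sigma$ stands for $\sigma_j$.

**Lemma 1.** *Assume* (S2)*,* (S3) *and* (3.1) *with $\gamma>1$. Let $W=w+\varepsilon$ and $\hat w=W\,\mathbb I\{\zeta(W)>\beta\}$. Fix $K>0$ and $0<\lambda<1$. Uniformly in $w$, $\beta$ and $\tau$,*

(a) *$\|\hat w-w\|_u\le C\{\log(e+\beta/\tau)\}^{1/\gamma}$ if $\tau\le K$;*

(b) *$\|\hat w-w\|_u\le C|w|+CQ^{\lambda/u}$, where $Q=\min(1,\tau)/\beta$.*

**Proof.** (a) Since $\gamma>1$, we can fix $\delta\in(0,1/2)$ with $(2K\delta)^\gamma\le\delta/2$. For $x\ge1$, restrict the integral defining $g(x)$ to $\delta x\le y\le2\delta x$. By (S3) and $1-(1-\delta)^\gamma\ge\delta$,

$$\zeta(x)\ge c\,\tau\,\frac{\varphi((1-\delta)x)\,\varphi(2K\delta x)}{\varphi(x)}\ge c\,\tau\exp\Big(\frac\delta2\Big|\frac x\sigma\Big|^\gamma\Big).$$

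As $\zeta$ is even, a discarded $W$ satisfies $|W|\le C\{\log(e+\beta/\tau)\}^{1/\gamma}$. It remains to note that $|\hat w-w|\le|\varepsilon|+|W|\,\mathbb I\{\zeta(W)\le\beta\}$.

(b) A convolution of two densities is bounded by the supremum of either, so $g\le C\min(1,\tau)$. A kept $W$ therefore satisfies $\varphi(W)\le CQ$, that is,

$$1\le CQ\exp(|W/\sigma|^\gamma).$$

Fix $\delta\in(0,1)$ with $\lambda'=\lambda(1+\delta)^\gamma<1$. If $W$ is discarded, or if $\delta|\varepsilon|<|w|$, then $|\hat w-w|\le|w|/\delta$. Otherwise $\hat w-w=\varepsilon$ and $|W|\le(1+\delta)|\varepsilon|$. Raising the last display to the power $\lambda$, we find that in every case

$$|\hat w-w|^u\le|w/\delta|^u+CQ^\lambda\,|\varepsilon|^u\exp(\lambda'|\varepsilon/\sigma|^\gamma).$$

The factor multiplying $CQ^\lambda$ has bounded expectation because $\lambda'<1$. ∎

Let $e_j$ be the largest value of $\|\hat w_{jk}-w_{jk}\|_u$ over those $k$ with $\psi_{jk}(t_0)\ne0$, and let $e_j=0$ if there are none.

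**Lemma 2.** *Assume* (S1)*,* (S2) *and* (2.2)*. There is a fixed level $j_0$ such that*

$$|w_{jk}|\le C\sqrt n\,2^{-j(\alpha+1/2)}\qquad\text{if } j_0\le j<J\text{ and }\psi_{jk}(t_0)\ne0. \tag{A.1}$$

*Moreover, for large $n$,*

$$\|\hat f_{BF}(t_0)-f(t_0)\|_u\le Cn^{-\alpha/(2\alpha+1)}+Cn^{-1/2}\sum_{j=L}^{J-1}2^{j/2}e_j. \tag{A.2}$$

**Proof.** Since $t_0$ is interior, we can choose $j_0$ so that the coefficients in (A.1) are unaffected by the boundary. Then $w_{jk}=\sum_i\omega_if(i/n)$, where $\omega_i=\langle\phi_{Ji},\psi_{jk}\rangle$. The vector $\omega$ has unit length, and is supported on $O(n2^{-j})$ design points in an interval $I$ of length $O(2^{-j})$.

This vector annihilates polynomials of degree less than $s$. Indeed, each low-pass step of the DWT maps a polynomial sequence to one of no higher degree, and the final high-pass filter has $s$ vanishing moments (Daubechies (1992)). Subtract from $f$ the polynomial given by (2.2) on $I$. The Cauchy–Schwarz inequality gives $|w_{jk}|\le C(n2^{-j})^{1/2}2^{-j\alpha}$, which is (A.1).

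Let $f_J$ be (3.2) with $\mu_k$ and $w_{jk}$ in place of $\mathcal U_k$ and $\hat w_{jk}$. Undoing the change of basis gives, for large $n$,

$$f_J(t_0)=\sum_if(i/n)\,\phi(nt_0-i).$$

The weights are bounded, sum to one, and vanish unless $|i/n-t_0|\le C/n$. By (2.2), $|f_J(t_0)-f(t_0)|\le Cn^{-\alpha/(2\alpha+1)}$.

Now apply Minkowski's inequality to $\hat f_{BF}(t_0)-f_J(t_0)$. The scaling terms contribute $O(n^{-1/2})$, and level $j$ contributes at most $Cn^{-1/2}2^{j/2}e_j$. This proves (A.2). ∎

### A.2. Proofs of Theorem 3 and its corollaries

**Proof of Theorem 3.** Fix $\lambda<1$ so close to one that $(1-\lambda)/2\le\lambda\kappa/u$, and take $n$ so large that $j_*\ge j_0$. Lemma 1(a) and Condition 1 give $e_j\le CT$ for $j\le j_*$. Lemma 1(b), (A.1) and Condition 2 give

$$e_j\le C\sqrt n\,2^{-j(\alpha+1/2)}+Cn^{-\lambda\kappa/u}\,2^{-\lambda(j-j_1)/2}\qquad\text{for }j>j_*.$$

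Summing three geometric series, we obtain

$$n^{-1/2}\sum_{j=L}^{J-1}2^{j/2}e_j\le C\Big(Tn^{-1/2}2^{j_*/2}+2^{-j_*\alpha}+n^{-1/2}2^{j_1/2}\,n^{(1-\lambda)/2-\lambda\kappa/u}\Big).$$

The first two terms in parentheses equal $(T^2/n)^{\alpha/(2\alpha+1)}$, and the third is at most $n^{-\alpha/(2\alpha+1)}$. The theorem follows from (A.2). ∎

**Proof of Corollary 1.** Take $T=1$, so that $j_*=j_1$. For $j\le j_1$, (4.2) gives

$$\tau_j\le Cn^{-1/2}2^{j(\alpha+1/2)}\le C,\qquad \beta_j/\tau_j=C2^{j(a_1-m_1)}n^{b_1+1/2}\le C. \tag{A.3}$$

Let $\kappa$ be the left side of (4.3). For $j_1<j<J$ we have $1\le2^{j-j_1}\le n^{2\alpha/(2\alpha+1)}$, and hence

$$\beta_j=C_2\,n^{b_2+a_2/(2\alpha+1)}\,2^{(j-j_1)a_2}\ge C_2\,n^\kappa\,2^{(j-j_1)u/2}. \tag{A.4}$$

Thus Theorem 3 applies. ∎

**Proof of Corollary 2.** Since $2^j\le n$,

$$n^{b+1/2}2^{aj}\ge n^{(u/2-a)_+}2^{aj}\ge2^{ju/2}=n^{u/(4\alpha+2)}\,2^{(j-j_1)u/2}.$$

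At $j=J-1$ this is compatible with (4.4) for large $n$ only if $\gamma\ge2$. Theorem 3 therefore applies with $T=\sqrt{\log n}$ and $\kappa=u/(4\alpha+2)$. ∎

### A.3. Proofs of Theorems 1 and 2

*Upper bounds.* Let $n=2^J$, and use periodized Daubechies wavelets with $s\ge2$ vanishing moments, $s>r$. All coefficient errors are then $N(0,\sigma^2)$. Let $h$ be this normal density and $\tau_j=1$. For Theorem 2(a), take $\beta_j=n^{u/2}$ and $T=\sqrt{\log n}$. For Theorem 1, change $\beta_j$ to $1$ for $j\le j_1$ and take $T=1$. In both cases Theorem 3 applies with $\gamma=2$ and $\kappa=u/(4\alpha+2)$.

For general $n$, let $N$ be the largest power of two not exceeding $n\min(t_0,1-t_0)$, and put

$$F(t)=f\Big(\frac{\lfloor nt_0\rfloor+N(t-1/2)}{n}\Big),\qquad 0\le t\le1 .$$

The data include noisy values of $F(i/N)$ for $1\le i\le N$. The function $F$ satisfies (2.2), which is all that the proof of Theorem 3 uses about $f$. Since $N\asymp n$ and $|F(1/2)-f(t_0)|\le Cn^{-\alpha/(2\alpha+1)}$, it suffices to estimate $F(1/2)$ as above.

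*Lower bounds.* Let $G$ be a smooth function supported in $[-1,1]$, with $|G|\le G(0)=1$. For $1/n\le\delta\le\min(t_0,1-t_0)$, put

$$f_0=0,\qquad f_1(t)=c_0\,\delta^\alpha\, G\big((t-t_0)/\delta\big).$$

For an integer $l>r$, the $l$th $L^p$ modulus of smoothness of $f_1$ at step $x$ is at most $Cc_0\delta^{r}\min\{1,(x/\delta)^l\}$. Hence $f_1\in B^r_{p,q}(A)$ for every sufficiently small $c_0>0$, uniformly in $\delta$. The corresponding laws of the data satisfy

$$\mathbb E_0\Big(\frac{dP_1}{dP_0}\Big)^2=e^D,\qquad D=\sigma^{-2}\sum_if_1(i/n)^2\le3c_0^2\sigma^{-2}n\delta^{2\alpha+1}.$$

Let $R_0$ and $R_1$ be the risks of $\tilde f$ at $f_0$ and $f_1$. Put $\Delta=f_1(t_0)/2$ and $E=\{|\tilde f(t_0)|\ge\Delta\}$. Then $R_0\ge\Delta^uP_0(E)$ and $R_1\ge\Delta^u\{1-P_1(E)\}$. By Cauchy–Schwarz, $P_1(E)^2\le e^DP_0(E)$. Therefore

$$R_1\ge\Delta^u\big\{1-(e^DR_0/\Delta^u)^{1/2}\big\}. \tag{A.5}$$

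For Theorem 1, take $\delta=n^{-1/(2\alpha+1)}$. Then $D$ is bounded, and (A.5) shows that $R_0\ge e^{-D}\Delta^u/4$ or $R_1\ge\Delta^u/2$.

For Theorem 2(b), take $\delta=(\log n/n)^{1/(2\alpha+1)}$, and choose $c_0$ so small that $3c_0^2\sigma^{-2}<\rho-u\alpha/(2\alpha+1)$. Then $e^DR_0/\Delta^u\to0$, so $R_1\ge\Delta^u/2$ for large $n$. In both cases $\Delta^u$ has the required order. ∎

### A.4. Proofs for heavy-tailed errors

**Proof of Proposition 1.** Here $\alpha=1/2$. Conditions (S2), (S3), (4.2) and (4.5) are immediate, $a_1\ne m_1$, and $h''$ is bounded. For the second density, each $\varphi^{(k)}/\varphi$ is a polynomial in $\tanh x$ and so is bounded. For $x,y>0$, the ratio $\{\varphi(x-y)+\varphi(x+y)\}/\varphi(x)$ equals

$$e^{\min(2x-y,\,y)}+e^{-y}\qquad\text{or}\qquad\frac{2\cosh y}{1+\sinh^2y/\cosh^2x},$$

respectively. Integrating against $\tau_jh(\tau_jy)$ over $y>0$ shows that $\zeta_j$ is strictly increasing on $(0,\infty)$. So all the hypotheses of BS hold.

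Take $f=0$ and $j=J-1$, so that $\tau_j\asymp\sqrt n$ and $\beta_j\asymp n^{b_2}$. Both densities satisfy $\varphi(x)\asymp e^{-|x|}$. For $x\ge1$, restricting the convolution to $|y-x|\le1$ gives

$$\zeta_j(x)\ge c\,e^x\,\tau_jh(2\tau_jx)\ge c\,n^{-\eta/2}e^xx^{-1-\eta}.$$

Choose $z$ with $\eta/2+b_2<z<u/4$. For large $n$, every observation with $|\mathcal W_{jk}|\ge z\log n$ is kept. Hence $\mathbb E|\hat w_{jk}|^u\ge cn^{-z}$.

The terms of $\hat f_{BF}(t_0)$ are independent and centred. By Jensen's inequality, for each $k$,

$$\mathbb E|\hat f_{BF}(t_0)|^u\ge c\,\big|n^{-1/2}\psi_{J-1,k}(t_0)\big|^u\,n^{-z}.$$

There is an interval on which $|\psi|\ge c$. For almost every $t_0$, the sequence $2^jt_0$ is dense modulo one, by Borel's normal number theorem. For such $t_0$ and infinitely many $J$, some $k$ therefore has $|\psi_{J-1,k}(t_0)|\ge c\sqrt n$. Along these $J$ the risk is at least $cn^{-z}$, and $z<u/4$. ∎

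**Proof of Theorem 4.** We bound $e_j$ and apply (A.2). Only indices $k$ with $\psi_{jk}(t_0)\ne0$ are considered.

Let $j>j_1$. Then $|w_{jk}|\le C$ by (A.1), so (4.6) gives

$$P\{\zeta_j(\mathcal W_{jk})>\beta_j\}\le C\int_{\{g_j>\beta_j\varphi_j\}}\varphi_j\le\frac{C}{\beta_j}\int g_j=\frac C{\beta_j}.$$

Since $1/u=1/v+1/\bar u$, Hölder's inequality yields $\|\hat w_{jk}-w_{jk}\|_u\le|w_{jk}|+C\beta_j^{-1/\bar u}$. Now use (A.1), and (A.4) with $\bar u$ in place of $u$. These levels contribute to (A.2) at most

$$C2^{-j_1\alpha}+CJn^{-\kappa/\bar u}\,n^{-1/2}2^{j_1/2}=O(n^{-\alpha/(2\alpha+1)}).$$

For $j\le j_1$ it suffices to show that $e_j\le C$. Fix $d>0$ with $h(d)>0$, and fix $M$ with $P(|\varepsilon_{jk}|\le M)\ge1/2$ for all $j$. By (A.3), we can also fix $x_0>0$ with $h(d)x_0>\beta_j/\tau_j$ for all $j\le j_1$.

Suppose first that $\tau_j\le d/(x_0+M)$. Then

$$g_j(x_0)=\tau_j\,\mathbb E\,h\big(\tau_j(x_0-\varepsilon_{jk})\big)\ge\tau_jh(d)/2,$$

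while unimodality gives $\varphi_j(x_0)\le1/(2x_0)$. Hence $\zeta_j(x_0)>\beta_j$. By monotonicity, a discarded observation is less than $x_0$ in modulus, so $|\hat w_{jk}-w_{jk}|\le|\varepsilon_{jk}|+x_0$.

Suppose instead that $\tau_j>d/(x_0+M)$. Then (A.3) gives $2^{j(\alpha+1/2)}\ge c\sqrt n$. For large $n$ this forces $j\ge j_0$, and (A.1) gives $|w_{jk}|\le C$. Hence $|\hat w_{jk}-w_{jk}|\le|\varepsilon_{jk}|+C$. In both cases $e_j\le C$. ∎
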